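# Tractable Risk Measures for Robust Portfolios with an Ambiguous Common Shock

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bienstock's random model for robust portfolio optimization, an adversary chooses both the distribution of a common shock and the exposures of the assets to it, subject to budgets on given tiers of assets. We ask for which risk measures the worst-case risk of a long-only portfolio can be computed in time polynomial in the data and in the number of digits of accuracy. For efficiently computable spectral measures with a piecewise $C^3$ distortion, one explicit inequality decides the matter: the problem is polynomial if it holds and NP-hard if it fails. We also classify all rational piecewise linear distortions. Value-at-risk and the Gini and exponential measures are polynomial, while standard conditional value-at-risk (CVaR) is NP-hard. The dual power measure of rational order $k\ge1$ is NP-hard for $2<k<3$ and polynomial otherwise. The hardness proofs use overlapping tiers and high accuracy. CVaR is polynomial when tiers are nested or disjoint, and Bienstock's own variant of CVaR is polynomial for all tiers.

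## 1 Introduction

Bienstock [B07] proposed two non-convex uncertainty models for asset returns. The first, the histogram model, grew into the theory of multi-band uncertainty [BD12]. This paper concerns the second, the *random model*, which describes returns that fall together. A scalar random shock hits all assets. An adversary picks its distribution within given probability intervals, and also picks the exposure of each asset. The expected loss of return in each of several tiers is bounded, so a heavier shock must be paid for with smaller exposures.

In [B07] the adversarial problems for value-at-risk (VaR) and for a variant of CVaR are approximated by mixed-integer programs, and it is remarked that other risk measures could be treated likewise. The only complexity statement for this model concerns VaR. It is natural to ask whether the choice of risk measure matters. With fixed scenarios, minimizing CVaR is a linear program [RU02] and minimizing VaR is NP-hard [BR07]. One might therefore expect the coherent measures to be the easy ones.

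### 1.0.1 This paper

We show that tractability depends on a different property. Move probability from one value of the shock to another, and plot the reciprocal of the risk against the reciprocal of the mean. For a piecewise smooth, efficiently computable spectral measure, the adversarial problem is polynomial if this curve is always convex, and NP-hard otherwise. Theorem 2.6 expresses the condition as an inequality on the distortion function.

Together with Theorem 3.1, this gives the following table. Parameters are fixed rationals, portfolios are long-only, and the tiers are arbitrary sets given in the input.

| Risk measure | Distortion $g(p)$ | Adversarial problem |
|---|---|---|
| VaR | $\mathbf 1[p\ge\theta]$ or $\mathbf 1[p>\theta]$, $0<\theta<1$ | polynomial |
| Mean, Gini | $p+\lambda p(1-p)$, $0\le\lambda\le1$ | polynomial |
| Exponential | $(1-e^{-kp})/(1-e^{-k})$, $k>0$ | polynomial |
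| Dual power | $1-(1-p)^k$, $1\le k\le2$ or $k\ge3$ | polynomial |
| Dual power | $1-(1-p)^k$, $2<k<3$ | NP-hard |
| CVaR | $\min\{p/\theta,1\}$, $0<\theta<1$ | NP-hard |
| Proportional hazard | $p^\lambda$, $0<\lambda<1$ | NP-hard |
| Wang [W00] | $\Phi(\Phi^{-1}(p)+\lambda)$, $\lambda>0$ | NP-hard |

Here "polynomial" means polynomial in the data and in $\log(1/\epsilon)$, where $\epsilon$ is the error. The hard coherent cases still admit approximation schemes. For VaR the whole robust problem is one second-order cone program (SOCP). By comparison, [B07, Lemma 3.6] uses up to $K$ SOCPs for a shock with $K$ positive values, and suggests that $O(\log K)$ might suffice.

Sections 1.1 and 1.2 review earlier work. Section 2 presents the model, the algorithm, the hardness theorem and the classification of spectral measures. Section 3 treats VaR and CVaR. The Appendix proves one inequality for the dual power measure.

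### 1.1 Worst-case risk measures

When the scenarios are fixed and only their probabilities are uncertain, worst-case CVaR under interval bounds is a linear program [ZF09]. Many other risk measures have tractable counterparts in that setting [PHM16]. Under mean and covariance information, worst-case VaR and worst-case spectral measures have closed forms [EOO03], [L18].

More generally, every spectral measure [A02] is concave in the distribution [AS13]. Maximizing it over a convex family of distributions is therefore a convex problem; see [GLWZ26] for a recent treatment. The random model falls outside these results, because the adversary moves the scenarios and the probabilities together. To our knowledge its complexity has not been classified before.

### 1.2 Problems with one non-convex direction

The adversarial problem is related to linear multiplicative programming, for which parametric methods [KK92] and approximation schemes [GGR11] are known. Our hardness proof starts from the theorem of Pardalos and Vavasis [PV91] on quadratic programs with one negative eigenvalue. The device of imitating their parabola by a short arc of another curve is due to Matsui [M96].

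## 2 Our work

A *risk measure* $\rho$ assigns a number to each bounded random loss $Z$ on a standard atomless probability space. We require that it depend only on the law of $Z$, and that $\rho(\alpha+\beta Z)=\alpha+\beta\rho(Z)$ for $\beta\ge0$. It is *coherent* if it is also monotone and subadditive.

A coherent $\rho$ respects the convex order [BM06], [JST06]: if $\mathbf Ef(Z)\le \mathbf Ef(Z')$ for all convex $f$, then $\rho(Z)\le\rho(Z')$. In particular $\rho(Z)\ge \mathbf EZ$. Throughout we make the following

**Assumption 2.1** *The measure $\rho$ is fixed. Its value on a finite distribution with rational data can be computed within $\epsilon$ in time polynomial in the data and in $\log(1/\epsilon)$.*

This holds for every measure in the table.

### 2.1 The random model

An instance with $n$ assets has the following rational data:

(R.1) Values $0=\delta_0<\delta_1<\dots<\delta_K\le1$ and bounds $0\le\pi^l_q\le\pi^u_q$ for $0\le q\le K$. The set $\Pi$ of probability vectors within these bounds is nonempty.

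(R.2) Nonempty sets of assets $T_1,\dots,T_H$, called tiers, with budgets $\Gamma_h>0$.

(R.3) Caps $c_j>0$ and nominal returns $\bar\mu_j$.

Write $m(\pi)=\sum_q\pi_q\delta_q$ and $v(T)=\sum_{j\in T}v_j$. The adversary chooses $\pi\in\Pi$ and exposures $v$ such that

$$0\le v\le c,\qquad m(\pi)\,v(T_h)\le\Gamma_h\quad(1\le h\le H).$$

A shock $\delta$ is then drawn from $\pi$, and the returns are $\bar\mu-\delta v$. This is the model of [B07, Section 3], with $v_j=\bar\mu_jw_j$ and $c_j=\bar\mu_ju_j$. Zero caps or budgets would only put some assets out of the adversary's reach.

Relative to a benchmark $\nu$, a portfolio $x\ge0$ loses $\nu-\bar\mu^Tx+\delta\,v^Tx$. Write $\rho(\pi)$ for the risk of $\delta$. The worst-case risk of $x$ is $\nu-\bar\mu^Tx+R(x)$, where

$$R(x)=\sup_{\pi\in\Pi}\ \rho(\pi)\,X(1/m(\pi)),\tag{1}$$

$$X(t)=\max\{x^Tv:\ 0\le v\le c,\ \ v(T_h)\le t\,\Gamma_h\ \text{ for all }h\}.\tag{2}$$

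The function $X$ is concave, nondecreasing and piecewise linear. We set $X(\infty)=c^Tx$.

The *adversarial problem* is to compute $R(x)$ within $\epsilon$, given an instance, a rational $x\ge0$, and $\epsilon$ written in binary. We call $\rho$ *tractable* if this takes polynomial time, and *NP-hard* if this problem is NP-hard.

### 2.1.1 Comments on the model

(i) The robust problem of [B07] minimizes the worst-case risk subject to linear constraints on $x$ and one convex quadratic constraint. The linear constraints may fix $x$, so our hardness results apply to that problem too. In the other direction, $R$ is convex, and a nearly worst pair $(\pi,v)$ gives a nearly tight cut. This is the oracle needed by the cutting-plane method of [B07] or by the ellipsoid method [GLS93].

(ii) The vector $\rho(\pi)v$ is limited by the caps $\rho c_j$ and by the budgets $(\rho/m)\Gamma_h$. Changing $\pi$ may raise $\rho$ and lower $\rho/m$. The shape of this trade-off determines the complexity.

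### 2.2 General solution methodology

**Definition 2.2** *A* transfer *is a segment of probability vectors along which mass moves from one value $\delta_i$ to one larger value $\delta_{i'}$. Along a transfer, write the risk as a function $\varphi(m)$ of the mean. A coherent $\rho$ is* harmonically concave *if, for every transfer on every grid, $y(t)=1/\varphi(1/t)$ is convex on the part where $m>0$.*

This is concavity with respect to harmonic means in the sense of [AVV07]. Where $\varphi$ is positive and twice differentiable, with $m=1/t$,

$$y'=\frac{m^2\varphi'}{\varphi^2},\qquad y-ty'=\frac{\varphi-m\varphi'}{\varphi^2},\qquad y''=\frac{m^4}{\varphi^2}\left[-\varphi''-2\varphi'\Big(\frac1m-\frac{\varphi'}{\varphi}\Big)\right].\tag{3}$$

We first show that the adversary can be confined to a short path of transfers. The same path serves every portfolio and every coherent measure. The comparison in the proof is the classical cut criterion [KN63].

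**Lemma 2.3** *One can compute in polynomial time a path in $\Pi$, made of at most $2K+1$ transfers, such that every $\pi\in\Pi$ is dominated in convex order by a point of the path with the same mean.*

*Proof.* Lay closed intervals $I_0,\dots,I_K$, of lengths $\pi^u_q-\pi^l_q$, from left to right so that they cover $[0,W]$. Let $E=1-\sum_q\pi^l_q\in[0,W]$. For $0\le s\le E$ put

$$\pi_q(s)=\pi_q^l+\operatorname{length}\big(I_q\setminus(E-s,\,W-s)\big).$$

Then $\pi(s)\in\Pi$. Choose $i\le i'$ with $E-s\in I_i$ and $W-s\in I_{i'}$. As $s$ grows, these two indices change at most $2K$ times in total. Between changes, $\pi(s)$ is constant or is a transfer from $\delta_i$ to $\delta_{i'}$. The mean runs from its minimum over $\Pi$ to its maximum.

Given $\pi\in\Pi$, choose $s$ with $m(\pi(s))=m(\pi)$. We have $\pi_q(s)=\pi^u_q$ for $q<i$ or $q>i'$, and $\pi_q(s)=\pi_q^l$ for $i<q<i'$.

Let $f$ be convex, and let $\hat f$ be the affine function agreeing with $f$ at $\delta_i$ and $\delta_{i'}$ (a supporting line if $i=i'$). Then

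$$\sum_q(\pi_q(s)-\pi_q)f(\delta_q)=\sum_q(\pi_q(s)-\pi_q)\big(f(\delta_q)-\hat f(\delta_q)\big)\ge0,$$

since every term on the right is nonnegative. ■

**Theorem 2.4** *A coherent, harmonically concave risk measure is tractable.*

*Proof.* By Lemma 2.3 we may restrict (1) to the path. Along it $\rho$ is nondecreasing, because mass only moves upward.

Let $\overline m$ be the largest mean. If $\overline m=0$ then $R(x)=0$. Otherwise put

$$\underline m=\min\Big\{\overline m,\ \min_h\Gamma_h/c(T_h)\Big\}>0.$$

For $m\le\underline m$ the tier constraints are redundant. Hence we may discard the part of the path with $m<\underline m$.

On each remaining transfer we must maximize $X(t)/y(t)$ over an interval. Here $1\le y(t)\le t\le1/\underline m$, since $m\le\rho\le1$. For $0\le L\le c^Tx$ let

$$h(L)=\max_t\,\{X(t)-Ly(t)\}.$$

The maximand is a concave function of one variable, and its magnitude is at most exponential in the input size. It can be evaluated to any accuracy by linear programming and Assumption 2.1. Ternary search therefore computes $h(L)$ to any accuracy in polynomial time.

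The desired maximum is the root of $h$. Since $y\ge1$, we have $h(L')\le h(L)-(L'-L)$ for $L'>L$. So bisection finds the root within $\epsilon$ in polynomial time. ■

The path also gives an approximation scheme for *every* coherent measure. Concavity of $X$ gives $X((1+\epsilon)t)\le(1+\epsilon)X(t)$. Evaluating (1) at the points of the path with means $\overline m(1+\epsilon)^{-j}\ge\underline m$ thus yields $R(x)$ within a factor $1+\epsilon$, in time polynomial in the data and $1/\epsilon$. The next section concerns the dependence on $\log(1/\epsilon)$.

### 2.3 Hardness

The following theorem does not require coherence.

**Theorem 2.5** *Suppose that along some transfer with rational data, $\varphi$ is $C^3$ near an interior rational point $m>0$ at which*

$$0<\varphi'<\frac{\varphi}{m},\qquad -\varphi''<2\varphi'\Big(\frac1m-\frac{\varphi'}\varphi\Big).\tag{4}$$

*Then $\rho$ is NP-hard, even if $\Pi$ is a part of this transfer and every tier has at most three assets.*

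*Proof.* Put $t_0=1/m$, $y_0=y(t_0)$, $y_1=y'(t_0)$ and $y_2=-y''(t_0)/2$. By (3) and (4), the constants $y_1$, $y_0-t_0y_1$ and $y_2$ are positive. Below, constants in $O(\cdot)$ depend only on $\rho$ and the transfer.

**Step 1. The source problem.** By [PV91], it is NP-hard to decide whether the maximum of $(d^T\xi)^2+\ell^T\xi$ over a rational polytope reaches a given rational value. (A bounding box can be added to their instances without changing the optimum.)

The maximum is attained at a vertex, so it has polynomial encoding length. We may therefore shift the threshold to create a gap. After an affine change of variables and a rescaling, the following problem is NP-hard. We are given a polytope

$$Q=\{\xi\ge0:\ F\xi=0,\ \xi_0=1\}$$

on which $\xi_1$ has range exactly $[0,1]$, a vector $\ell$, and a rational $\gamma>0$. With $V(s)=\max\{\ell^T\xi:\xi\in Q,\ \xi_1=s\}$, we must distinguish between

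$$\max_{0\le s\le1}\{V(s)+s^2\}\ge\gamma\qquad\text{and}\qquad\max_{0\le s\le1}\{V(s)+s^2\}\le-\gamma.\tag{5}$$

Clear denominators in $F$, write its entries in binary, and introduce variables for copies, doublings and partial sums. With polynomial growth in size, every equation takes the form $\xi(A)=\xi(B)$, where $A$ and $B$ are disjoint sets of at most two variables. Let $U$ be the maximum over $Q$ of the sum of all variables.

**Step 2. The tiers.** Let $0<\eta\le t_0$ be a small rational, fixed later. Set the bounds in (R.1) so that $\Pi$ is the part of the transfer with

$$t=t_0+\eta s,\qquad 0\le s\le1.$$

Create the following assets and tiers.

- Each variable $\xi_j$ gives an asset $j$. Its cap is $U$, except that $c_0=1$.
- Each equation $\xi(A)=\xi(B)$ gives a new asset $\sigma$ with cap $2U$. It also gives two tiers $A\cup\{\sigma\}$ and $B\cup\{\sigma\}$, both with budget $U/t_0$.
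- There is an asset $*$ with cap $t_0/\eta$, and a tier $\{*,1\}$ with budget $1/\eta$.

Let $Nv\le f(t)$ list the tier constraints of (2) together with $v_0\le c_0$ and $v_*\le c_*$. The matrix $N$ has entries 0 and 1.

If $v\ge0$ and $Nv=f(t)$, then the assets of the first kind form a point of $Q$ with $\xi_1=s$. Conversely, each such point extends to a $v$ with $0\le v\le c$ and $Nv=f(t)$, because $U\le tU/t_0\le2U$. Extending $\ell$ by zeros, we get

$$V(s)=\max\{\ell^Tv:\ Nv=f(t),\ 0\le v\le c\}.$$

Let $n$ count the assets so far, and put $M=n!\,(1+\|\ell\|_\infty)$. By Cramer's rule, a basic optimal dual solution of this linear program has entries of magnitude at most $M$, whatever the values of $t$ and $\eta$. Hence every $v$ feasible for (2) satisfies

$$\ell^Tv-M\,\mathbf 1^T(f(t)-Nv)\le V(s),$$

and equality is attained. Take the weights $x=\ell+MN^T\mathbf 1$. They are nonnegative, since no column of $N$ is zero ($Q$ is bounded). With these weights,

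$$X(t)=V(s)+\alpha_0+\beta_0t,\qquad \alpha_0=M(1+t_0/\eta),\quad \beta_0=M\sum_h\Gamma_h.$$

Both $\alpha_0$ and $\beta_0$ are $O(MHU+M/\eta)$.

**Step 3. Matching the curve.** Finite differences with step $\eta^3$, using values of $y$ accurate to $\eta^{10}$, give rationals $\hat y_i=y_i+O(\eta^3)$ for $i=0,1,2$. By Taylor's theorem,

$$y(t)=\hat y_0+\hat y_1(t-t_0)-\hat y_2\eta^2s^2+O(\eta^3).$$

Put

$$L=\frac1{\hat y_2\eta^2},\qquad \alpha_1=L(\hat y_0-t_0\hat y_1)-\alpha_0,\qquad \beta_1=L\hat y_1-\beta_0.$$

The first terms of $\alpha_1$ and $\beta_1$ are positive and of order $\eta^{-2}$. So $\alpha_1,\beta_1>0$ once $\eta$ is at most a small constant times $1/(MHU)$.

Add two more assets. The first has weight $\alpha_1$ and cap 1, and lies in no tier. The second has weight $\beta_1$ and cap $2t_0$, and forms its own tier with budget 1. They add $\alpha_1+\beta_1t$ to $X(t)$, so now

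$$X(t)-Ly(t)=V(s)+s^2+O(\eta).$$

Choose $\eta$, of polynomial encoding length, so that the error term is also at most $\gamma/2$ and $0<y\le2y_0$ on the interval. Then $R(x)=\max_tX(t)/y(t)$ is at least $L+\gamma/(4y_0)$ in the first case of (5), and at most $L-\gamma/(4y_0)$ in the second. ■

In this construction we may scale $x$ to sum to 1. Taking $\bar\mu=c$ keeps all returns nonnegative, as assumed in [B07].

### 2.4 Applying the criterion to spectral measures

A *distortion* is a nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Its risk measure satisfies

$$\rho_g(\pi)=\sum_{q=1}^K(\delta_q-\delta_{q-1})\,g(p_q),\qquad p_q=\pi_q+\dots+\pi_K.$$

If $g$ is continuous and concave, $\rho_g$ is coherent and is called *spectral*.

In a transfer from $\delta_i$ to $\delta_{i'}$, the $p_q$ with $i<q\le i'$ grow at a common rate and the others stay fixed. Let $D=\delta_{i'}-\delta_i$. Let the random variable $P$ equal $p_q$ with probability $(\delta_q-\delta_{q-1})/D$, for $i<q\le i'$. Let $Dz$ and $Dz'$ be the contributions of the remaining indices to the mean and to the risk. If $g$ is smooth at the values of $P$, then

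$$m=D(\mathbf EP+z),\quad\varphi=D(\mathbf Eg(P)+z'),\quad\varphi'=\mathbf Eg'(P),\quad\varphi''=\frac{\mathbf Eg''(P)}D.\tag{6}$$

**Theorem 2.6** *Let $g$ be a continuous concave distortion that is $C^3$ on a set $G$ obtained from $(0,1)$ by removing finitely many points. Let $a=g'(0+)\in[1,\infty]$. Under Assumption 2.1, $\rho_g$ is tractable if*

$$-\mathbf Eg''(P)\ \ge\ 2\,\mathbf Eg'(P)\left(\frac1{\mathbf EP+z}-\frac{\mathbf Eg'(P)}{\mathbf Eg(P)+az}\right)\tag{7}$$

*for every finitely supported random variable $P$ in $G$ and every $z\ge0$ (with $\infty\cdot0=0$). Otherwise $\rho_g$ is NP-hard.*

*Proof.* Suppose (7) holds, and consider any transfer. Since $g(p)\le ap$, we have $z'\le az$ in (6). Then (3) and (7) give $y''\ge0$, except at finitely many points where a value of $P$ leaves $G$.

At those points $\varphi'$ can only jump downward as $m$ grows, because $\varphi$ is concave. By (3), $y'$ can only jump upward as $t$ grows. Hence $y$ is convex, and Theorem 2.4 applies.

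Now suppose (7) fails for some $z$ and some $P$ with values $p_1>\dots>p_r$ and probabilities $d_1,\dots,d_r$. If $z>0$, choose $p_{r+1}\in(0,p_r)$ so small that (7) still fails with $zg(p_{r+1})/p_{r+1}$ in place of $az$. By continuity we may take all these data rational.

Take a grid in $[0,1]$ whose consecutive gaps are proportional to $d_1,\dots,d_r,z/p_{r+1}$, with tail probabilities $p_1,\dots,p_{r+1}$. Omit the last gap if $z=0$. This distribution is interior to a transfer from $\delta_0$ to $\delta_r$. By (6),

$$0\le-\varphi''<2\varphi'\,(1/m-\varphi'/\varphi).$$

Since $\varphi'\ge0$, this forces $0<\varphi'<\varphi/m$. Theorem 2.5 applies. ■

**Corollary 2.7** *Under the hypotheses of Theorem 2.6, and for rational $k$:*

*(a) If $g'$ is concave on $(0,1)$, as for the Gini measures, then $\rho_g$ is tractable.*

*(b) The exponential measure is tractable for every $k>0$.*

*(c) If $g'(0+)=\infty$, as for the proportional hazard and Wang measures, then $\rho_g$ is NP-hard.*

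*(d) The dual power measure is tractable for $1\le k\le2$ and for $k\ge3$. It is NP-hard for $2<k<3$.*

*Proof.* (a) Here $a$ is finite. Put $\Delta(p)=ap-g(p)$. Then $\Delta'$ is convex and nonnegative, with $\Delta'(0+)=0$. Comparing the area under $\Delta'$ with the triangle under its tangent gives $2\Delta\Delta''\ge(\Delta')^2$. With $b=\mathbf Eg'(P)$, the Cauchy–Schwarz inequality yields

$$2\,\mathbf E\Delta(P)\,\mathbf E\Delta''(P)\ge(a-b)^2.\tag{8}$$

Let $S=\mathbf EP+z$ and $r=(\mathbf Eg(P)+az)/S$, so that $\mathbf E\Delta(P)=S(a-r)$. The right side of (7) equals $2b(r-b)/(rS)$, so we may assume $b<r\le a$. Then $\mathbf E\Delta(P)>0$ by (8). Multiplying the right side of (7) by $\mathbf E\Delta(P)$ gives

$$\frac{2b}r(r-b)(a-r)\le\frac{(a-b)^2}2.$$

Since $\Delta''=-g''$, (7) follows from (8).

(b) Put $\omega=1-\mathbf Ee^{-kP}$ and $\zeta=kz$. Inequality (7) rearranges to

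$$k\,\mathbf EP+\zeta\ \ge\ \frac{2(\omega+\zeta)}{2-\omega+\zeta}.$$

At $\zeta=0$ this holds by Jensen's inequality, as $k\mathbf EP\ge-\ln(1-\omega)\ge2\omega/(2-\omega)$. The derivative of the right side in $\zeta$ is at most $4(1-\omega)/(2-\omega)^2\le1$.

(c) Suppose (7) holds. Taking $P$ constant and letting $z\downarrow0$ gives $-g''(p)\ge2g'(p)/p$. Thus $p^2g'(p)$ is nonincreasing near 0. So $g'(p)\ge C/p^2$ there for some $C>0$, which is impossible for bounded $g$.

(d) For $1\le k\le2$ use (a). The case $k\ge3$ is in the Appendix. Let $2<k<3$ and $z=0$. Let $P$ take a value tending to 0 with probability $u$, and a value tending to 1 with probability $1-u$. In the limit, (7) reads

$$k(k-1)u\ \ge\ 2ku\,\frac{1-ku}{1-u}.$$

Since $k-1<2$, this fails for small $u>0$. ■

Tractability is not preserved by averaging. Let $g$ be the average of the identity and the exponential distortion, and take $P\equiv1/2$ and $z=0$. As $k\to\infty$, the two sides of (7) tend to $0$ and $4/3$. So this average is NP-hard for large $k$.

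## 3 VaR and CVaR models

Call a distortion *piecewise linear* if it is affine between finitely many points, with rational data. Jumps are allowed, and concavity is not required. This class contains VaR, CVaR, their mixtures with each other and with the mean, and averages of VaR over a range of levels.

### 3.1 The robust optimization problem

**Theorem 3.1** *Let $g$ be a fixed piecewise linear distortion. If $g$ is the identity or a step function, then $\rho_g$ is tractable and the robust problem is a single SOCP of polynomial size. Otherwise $\rho_g$ is NP-hard, even if the shock takes at most three values.*

*Proof.* Linear programming duality gives

$$X(1/m)=\min\Big\{\Gamma^T\alpha+c^T\beta:\ m\sum_{h:\,j\in T_h}\alpha_h+\beta_j\ge x_j\ \text{ for all }j,\ \ \alpha,\beta\ge0\Big\}.\tag{9}$$

If $g$ is the identity, then $R(x)=\overline mX(1/\overline m)$, since $mX(1/m)$ is nondecreasing.

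A step function is a convex combination $\sum_{i=1}^r\lambda_i\mathbf 1[p\in J_i]$, where each $J_i$ has the form $[\theta_i,1]$ or $(\theta_i,1]$. For $q\in\{0,\dots,K\}^r$ put

$$\Pi_q=\{\pi\in\Pi:\ p_{q_i}\in J_i\text{ for all }i\},\qquad \rho_q=\sum_i\lambda_i\delta_{q_i}.$$

Then $\rho_g(\pi)=\max\{\rho_q:\pi\in\Pi_q\}$. Linear programming decides whether $\Pi_q$ is empty and finds $m_q=\inf_{\Pi_q}m$, which does not depend on $x$. Since $X$ is monotone and continuous,

$$R(x)=\max_{q:\ \Pi_q\ne\emptyset}\rho_q\,X(1/m_q).$$

One copy of (9) for each $q$ expresses $R(x)\le L$ by linear constraints. Adding the portfolio constraints gives a single SOCP.

In all other cases $g$ has a piece of positive slope. It also has a piece of slope less than 1, since otherwise it would be the identity. So there is a $P$ with at most two values, both interior to pieces, such that $0<\mathbf Eg'(P)<1$.

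Build the grid for $P$ as in Theorem 2.6, but put the additional gap first, with relative length $z$ and tail probability 1. Transfer mass from $\delta_1$ to the top value. In (6) we have $z'=z$ and $\varphi''=0$, and $\varphi/m\to1$ as $z\to\infty$. Thus (4) holds for large $z$. ■

For VaR, the enumeration of $q$ and the use of duality are already sketched in [B07]. The additional observation is that all $K$ blocks fit in one program.

For CVaR there is a simple hard transfer. Give the values $0,\tfrac12,1$ the probabilities $1-\theta-s,\ \theta,\ s$, with $s>0$ small. Then $\varphi(m)=\tfrac14+m/(2\theta)$, which satisfies (4).

### 3.2 The adversarial problem for Bienstock's variant of CVaR

Standard CVaR [RU02] splits the atom at the quantile so that the tail has mass exactly $\theta$. Definition 3.5 of [B07] keeps the whole atom and counts only positive losses. With $e=\bar\mu^Tx-\nu$, and $q$ the least index such that $\sum_{i\le q}\pi_i\ge1-\theta$, that quantity is

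$$\frac1\theta\sum_{i\ge q}\pi_i\,(\delta_i\,v^Tx-e)^+.\tag{10}$$

It is not a distortion measure, so Theorem 3.1 does not cover it. The change of definition removes the hardness.

**Theorem 3.2** *For arbitrary tiers, the worst-case value of (10) can be computed within $\epsilon$ in time polynomial in the data and in $\log(1/\epsilon)$.*

*Proof.* Set $p_{K+1}=0$. We have $k\ge q$ exactly when $p_{k+1}\le\theta$, and the losses are nondecreasing in $i$. So $\theta$ times (10) is the maximum of 0 and of the numbers

$$A\,v^Tx-e\,p_k,\qquad A=\sum_{i\ge k}\pi_i\delta_i,$$

over all $k$ with $p_{k+1}\le\theta$. Fix $k$, put $B=m-A$, and define

$$\Theta(\alpha,\beta)=\max\{x^Tw:\ 0\le w\le\alpha c,\ \ w(T_h)\le\beta\Gamma_h\text{ for all }h\}.$$

This function is concave and nondecreasing. Maximizing over $v$ leaves the objective

$$\Theta\Big(A,\frac A{A+B}\Big)-e\,p_k,$$

where we read $0/0$ as 1.

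For a given $p_k$, the probabilities with index below $k$ are chosen independently of the rest. It is therefore optimal to minimize $B$, and to maximize $A$ subject to $p_{k+1}\le\theta$. Both are done greedily. As $p_k$ grows, the greedy distributions trace $O(K)$ transfers, each from an index below $k$ to an index at least $k$.

On such a transfer $A$ and $p_k$ are affine in $m$, and $B=\beta_0-\beta_1m$ with $\beta_1\ge0$. Since $B\ge0$, also $\beta_0\ge0$. Hence $A/m=1+\beta_1-\beta_0/m$ is concave in $m$, and so is the objective. Ternary search on each of the $O(K^2)$ transfers completes the proof. ■

### 3.3 Standard CVaR with nested or disjoint tiers

The experiments with the random model in [B07] use three disjoint deciles as tiers. For such tiers, standard CVaR can be evaluated exactly, without integer variables or discretization.

**Theorem 3.3** *Let $g$ be a fixed continuous, concave, piecewise linear distortion. If any two tiers are nested or disjoint, then $R(x)$ is the largest of $O(nH+K)$ rational numbers computable in polynomial time.*

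*Proof.* Order the assets so that $x_1\ge\dots\ge x_n\ge x_{n+1}=0$. The feasible set of (2) is a polymatroid. Hence

$$X(t)=\sum_k(x_k-x_{k+1})\,r_k(t),$$

where $r_k(t)$ is the largest feasible value of $v_1+\dots+v_k$.

We compute $r_k$ on the forest of tiers. Asset $j$ has value $c_j$ if $j\le k$, and 0 otherwise. Tier $T_h$ has value $\min\{t\Gamma_h,f(t)\}$, where $f$ is the sum of the values of its children. Then $r_k$ is the sum over the roots.

Each such $f$ is concave and nonnegative, so $f(t)/t$ is nonincreasing. Each tier therefore adds at most one breakpoint, and $X$ has at most $nH$ breakpoints.

Along the path of Lemma 2.3 every $p_q$ is monotone, so $\rho_g$ is piecewise linear in $m$ with $O(K)$ pieces. On each interval of the common refinement, the objective of (1) has the form $(\alpha+\beta m)(A+B/m)$ with $\beta,A,B\ge0$. This is convex if $\alpha\ge0$ and nondecreasing if $\alpha<0$. In either case its maximum is at an endpoint. ■

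## 4 Conclusion

With general tiers, coherence is neither necessary nor sufficient for tractability of the random model, unless P = NP. Among the spectral measures covered by Theorem 2.6, the deciding property is harmonic concavity. A modeler who wants coherence and high accuracy can use an exponential measure at any level of risk aversion, or use CVaR with nested or disjoint tiers. We do not know whether the latter case has a conic formulation of polynomial size.

## A Appendix

### A.1 The dual power measure of order at least three

**Lemma A.1** *For real $k\ge3$, the distortion $g(p)=1-(1-p)^k$ satisfies (7).*

*Proof.* Let $Y=1-P$, and write

$$\bar y=\mathbf EY,\quad w=\mathbf EY^{k-2},\quad u=\mathbf EY^{k-1},\quad v=\mathbf EY^k,\quad A=\frac{(k-1)w}{2u}.$$

Inequality (7) is equivalent to $h(z)\ge0$, where

$$h(z)=(1-\bar y+z)\big(A(1-v+kz)+ku\big)-(1-v+kz).$$

This is a convex quadratic in $z$. It suffices to prove $h'(0)\ge0$ and $h(0)\ge0$.

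**Step 1.** We have $h'(0)=A\big(1-v+k(1-\bar y)\big)-k(1-u)$ and $A\ge(k-1)/2$. So $2h'(0)\ge\mathbf EF(Y)$, where

$$F(y)=(k-1)\big(1-y^k+k(1-y)\big)-2k(1-y^{k-1}).$$

Now $F(1)=0$ and $F'(y)=k(k-1)(2y^{k-2}-1-y^{k-1})$. For $k\ge3$ and $0\le y\le1$,

$$1+y^{k-1}\ge2y^{(k-1)/2}\ge2y^{k-2}.$$

Thus $F'\le0$ and $F\ge0$ on $[0,1]$, which gives $h'(0)\ge0$.

**Step 2.** The inequality $h(0)\ge0$ says that

$$A+\frac{ku}{1-v}\ge\frac1{1-\bar y}.$$

Put $\lambda=u/w\in(0,1)$ and $q=\lambda^2w$. The Cauchy–Schwarz inequality gives $v\ge q$. Monotonicity of power means gives $\bar y\le w^{1/(k-2)}\le\lambda$. Since $A=(k-1)/(2\lambda)$ and $u=q/\lambda$, it suffices to prove

$$\Psi(r):=(1-w^{1/r})\big(r+1+(r+3)q\big)\ \ge\ 2\lambda(1-q)\tag{11}$$

at $r=k-2$. Keep $w$ and $\lambda$ fixed, and define $r^*$ by $w^{1/r^*}=\lambda$. Then $1\le k-2\le r^*$.

In the variable $s=-(\ln w)/r$, the function $\Psi$ is a positive multiple of $(1-e^{-s})(1+C/s)$ for a constant $C>0$. The derivative of this expression is

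$$e^{-s}\left[1-C\,\frac{e^s-1-s}{s^2}\right].$$

The bracket is decreasing in $s$. So the minimum of $\Psi$ on $[1,r^*]$ is at an endpoint, and we need only check (11) there.

**Step 3.** At $r=1$ we use $w\le\lambda$. The difference of the two sides of (11) is

$$\begin{aligned}2(1-\lambda)-2w(1-\lambda^3)+4\lambda^2w(1-w)&\ge2(1-\lambda)\big[1-w(1+\lambda-\lambda^2)\big]\\&\ge2(1-\lambda)^3(1+\lambda)\ \ge\ 0.\end{aligned}$$

At $r=r^*$, put $\kappa=r^*+2$, so that $q=\lambda^\kappa$. The difference is $J(\lambda)$, where

$$J(y)=\kappa-1-(\kappa+1)y+(\kappa+1)y^\kappa-(\kappa-1)y^{\kappa+1}.$$

We have $J(1)=0$. By the weighted arithmetic–geometric mean inequality,

$$J'(y)=(\kappa+1)\big(\kappa y^{\kappa-1}-1-(\kappa-1)y^\kappa\big)\le0.$$

Hence $J(\lambda)\ge0$, and (11) holds at both endpoints. ■
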